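# A Transcendental Exponent in Selfish Mining with Two Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what becomes of the two-attacker selfish mining model of Bai et al. when the cap $N$ on private chains is lifted. We work near the point where all three Hashrates equal $1/3$, with the honest pool at least as large as each attacker. If the honest Hashrate is $(1+\varepsilon)/3$, the honest share of the chain has order $(\varepsilon+N^{-1/2})^{2-\kappa}$, where $\kappa=\frac3\pi\arctan\frac4{\sqrt3}\approx1.1098$ is transcendental. Hence the uncapped revenue with two equal attackers is not an algebraic function of their Hashrate. For rational tie-breaking probabilities it is not even D-finite. With no cap and symmetric tie-breaking, the attackers' revenue gap has the order of their Hashrate gap times $\varepsilon^{1/2-\kappa}$, and a pool below $1/3$ can own most of the chain. If the attackers are also equal, one who holds a long private lead loses her whole private chain with probability close to $1/2$.

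## I. Introduction

Bitcoin pays a miner for each of his blocks that ends up in the longest chain [1]. Eyal and Sirer [2] showed that a pool can raise its share of these blocks by withholding them and releasing them at chosen moments. For one attacker with an unbounded private chain, they found this share exactly. It is a rational function of her Hashrate, and the honest share vanishes linearly as that Hashrate approaches $1/2$.

Bai et al. [3] modelled two such attackers and identified a new event, the *chain reaction*, in which one attacker's release provokes the other's. To keep their state machine finite they capped each private chain at $N$ blocks, and they gave rational formulas for $N=2$ and $N=4$. From simulations they concluded that the profitable threshold has almost converged at $N=4$. They also argued that the honest pool must be the largest for the attack to proceed normally.

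Later exact analyses of this competition also bound the private chains [4], [5]. Longer chains have been studied by simulation [6], [7], and by closed-form models whose accuracy is assessed against simulation [8]. We know of no exact formula for the uncapped revenue.

In this paper we ask: *Do the capped formulas converge to a closed form, and how large must the cap be when the honest pool is only slightly the largest?* Both answers are decided at the *triple point*, where the three Hashrates are equal. There the attackers' leads form a driftless random walk in a quadrant, and the release rules reflect it obliquely toward the corner. The angle of reflection gives the exponents

$$\kappa=\frac3\pi\arctan\frac4{\sqrt3}\approx1.1098,\qquad \nu=\frac32-\kappa\approx0.3902 .$$

Our tools come from the theory of reflected walks. The harmonic functions below go back to Varadhan and Williams [9]. They serve as Lyapunov functions in [10], and boundary layers are treated in [11], [12]. The closest result [12] finds the tail exponent of passage times at exactly zero drift, up to an arbitrarily small loss in the exponent. We need bounds that lose only a constant factor and are uniform in the drift and the cap. We must also determine who owns the chain at the end. The argument from an irrational exponent to non-D-finiteness follows Bostan, Raschel and Salvy [13].

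Our contributions are as follows. The honest Hashrate is $(1+\varepsilon)/3$ and is at least that of each attacker. The estimates assume that $\varepsilon$ is below a small absolute constant.

- The honest share has order $(\varepsilon+N^{-1/2})^{2-\kappa}$, for all tie-breaking probabilities. A capped model therefore gets this share right within a constant factor only when $N$ is of order $\varepsilon^{-2}$ or more.
- With equal attackers and no cap, the revenue is not algebraic on any interval of Hashrates in $(0,1/3)$. If the tie-breaking probabilities are rational, it is not D-finite, meaning that it satisfies no linear differential equation with polynomial coefficients.
- With equal attackers, no cap and symmetric tie-breaking, a lead of $n$ blocks wins the round with probability only $1/2+O((\varepsilon+1/n)^{\nu})$. The exponent is sharp.
- With no cap and symmetric tie-breaking, a Hashrate gap $d$ between the attackers produces a revenue gap of order $d\,\varepsilon^{1/2-\kappa}$. The stronger attacker crosses half of the chain when $d$ has order $\varepsilon^{3/2}$.

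## II. System Model

This section fixes the mining rules and determines which blocks become valid.

### A. System Description

Following [3], Alice and Bob are selfish pools and Henry is the honest pool. Each new block is found by one of them, independently, with probabilities $\alpha_1,\alpha_2,\alpha_h$. Time is counted in blocks. An attacker's *lead* is the height of her chain minus the public height.

An attacker with a branch in a public tie mines on that branch. Other miners working on the public chain choose a branch at random. They choose attacker $i$'s branch with probability $\gamma_i$ against Henry, $\theta_i$ in a three-way tie, and $\beta_i$ against the other attacker. Tie-breaking is *symmetric* if $\gamma_1=\gamma_2$, $\theta_1=\theta_2$ and $\beta_1=\beta_2=1/2$.

Put $\varepsilon=3\alpha_h-1$ and $L=1/\varepsilon$, with $L=\infty$ when $\varepsilon=0$. Except in Observation 2, we assume

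$$\alpha_h\ge\max(\alpha_1,\alpha_2),\qquad \varepsilon\le\varepsilon_0, \tag{1}$$

where $\varepsilon_0>0$ is a sufficiently small absolute constant. Every Hashrate is then within $\varepsilon$ of $1/3$.

The positive constants $c,C$ may change from line to line. They do not depend on the Hashrates, the cap or the tie-breaking probabilities. We write $u\asymp v$ for $cv\le u\le Cv$, and $u\wedge v$ for the minimum.

### B. Selfish Mining Mode

We use the rules of [3], in which a private chain is always released whole.

- *(Mining case)* Henry extends a longest public chain and publishes at once. An attacker holding private blocks extends them privately. An attacker holding none extends a longest public chain and withholds the new block, unless the public chain is tied, in which case she publishes it.
- *(Release case)* Whenever the public height rises, an attacker holding private blocks checks her lead. She waits if it is at least $2$, publishes if it is $1$ or $0$, and forfeits if it is negative.
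- *(Chain reaction case)* The release rule is repeated until nobody acts.
- *(Cap case)* An attacker publishes as soon as she holds $N$ private blocks, where $2\le N\le\infty$.

A *round* ends when no block is private and the longest public chain is unique. Let $V_A,V_B,V_H$ count each pool's blocks from the round on that chain, and put $\Lambda=V_A+V_B+V_H$. Rounds are independent and identically distributed. When their mean length is finite, the long-run relative revenues are therefore

$$R_A=\frac{\mathbb EV_A}{\mathbb E\Lambda},\qquad R_B=\frac{\mathbb EV_B}{\mathbb E\Lambda},\qquad R_H=\frac{\mathbb EV_H}{\mathbb E\Lambda}.$$

### C. Release Procedure and Valid Blocks

The state $z=(a,b)$ lists the two leads. We write $*$ for a lead of $0$ whose owner is in a tie with Henry. The walk $z_t$ starts at $(0,0)$ and *dies* at the first time $\tau\ge1$ at which no block is private. At most one more block, which settles a tie, then ends the round.

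Take $N=\infty$. There are three kinds of live states.

In the *interior*, $a,b\ge3$, blocks of Alice, Bob and Henry add $(1,0)$, $(0,1)$ and $(-1,-1)$.

*Alice's edge* consists of the states in Table I. *Bob's edge* is its mirror image.

**Table I. Transitions on Alice's edge.**

| State | Alice mines | Bob mines | Henry mines |
|---|---|---|---|
| $(0,b)$, $b\ge3$ | $(1,b)$ | $(0,b+1)$ | $(0,b-1)$ |
| $(1,b)$, $b\ge3$ | $(2,b)$ | $(1,b+1)$ | $(*,b-1)$ |
| $(*,b)$, $b\ge3$ | $(0,b-1)$ | $(*,b+1)$ | $(0,b-1)$ |
| $(2,b)$, $b\ge4$ | $(3,b)$ | $(2,b+1)$ | $(0,b-2)$ |

The *corner* consists of $(2,3)$, $(3,2)$ and the live states with both leads at most $2$. A block of Henry kills the walk from each of them.

Let $\partial$ be the union of the edges and the corner. Let $W\ge1$ be the number of times $t<\tau$ with $z_t\in\partial$.

A finite cap adds one kind of jump. When Alice reaches the cap, her lead $a$ is at least $2$. The state then jumps at once to $(0,b-a)$ if $b-a\ge2$, and otherwise the walk dies. The same holds for Bob.

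For $N=\infty$, call a round *long* if some lead reaches $2$. Its *winner* is the attacker with the larger lead at time $\tau-1$. If $z_{\tau-1}=(2,2)$, the winner is the attacker whose branch wins the final tie. In both cases the round ends on the winner's branch.

**Lemma 1.** *For every $N$, we have $\tau/3\le\Lambda\le\tau+1$ and $V_H\le W+1$. For $N=\infty$, the losing attacker in a long round has no valid block.*

*Proof.* A round has at most $\tau+1$ blocks. Each pool's blocks have distinct heights, none above the final height, and some pool finds at least $\tau/3$ blocks. This bounds $\Lambda$.

Suppose Henry finds a block in the interior. Neither private chain contains it. The next release has lead at least $1$ and overrides it, and nobody returns to it afterwards. Thus $V_H\le W+1$.

Finally, suppose Alice wins. She takes other pools' blocks into her chain only while her lead is $0$ or $*$. Before time $\tau$, every publication by Bob leaves her with lead at least $2$. Her lead then falls below $2$ in a live state only through a release that makes her own chain the unique longest one. So her chain never contains a block that Bob found in this round. ∎

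We also record how $a-b$ moves when $N=\infty$, reading $*$ as $0$. In a step between live states, Alice's block adds $1$ and Bob's block subtracts $1$. Henry's block changes $a-b$ only when the smaller lead is $0$ or $*$, and it then moves $a-b$ one unit toward $0$. We call such a block a *push*. In particular, $a-b$ cannot change sign without a visit to the *diagonal* $a=b$.

## III. Infinite State Machine

This section estimates how long a round lasts and how long an advantage persists within it. We take $N=\infty$ unless a cap is mentioned.

### A. Drift Analysis

We place the state $(a,b)$ at the point $x=\xi(a)+\zeta(b)$, $y=\xi(b)+\zeta(a)$. Here $(\xi,\zeta)(n)=(n,0)$ for $n\ge2$, and

$$(\xi,\zeta)(0)=\tfrac19(11,6),\qquad(\xi,\zeta)(1)=\tfrac19(13,3),\qquad(\xi,\zeta)(*)=\tfrac19(10,3).$$

These values make the three increments have the same sum at every state of an edge.

**Table II. Increments of $9(x,y)$ on Alice's edge.**

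| $a$ | Alice | Bob | Henry | Sum |
|---|---|---|---|---|
| $0$ | $(2,-3)$ | $(0,9)$ | $(0,-9)$ | $(2,-3)$ |
| $1$ | $(5,-3)$ | $(0,9)$ | $(-3,-9)$ | $(2,-3)$ |
| $*$ | $(1,-6)$ | $(0,9)$ | $(1,-6)$ | $(2,-3)$ |
| $2$ | $(9,0)$ | $(0,9)$ | $(-7,-12)$ | $(2,-3)$ |

All functions of the state are set to $0$ after death. Put $S=x+y$. Then $S>3$ on live states, and one step raises $S$ by at most $1$ and lowers it by at most $5$. Define

$$\mathcal Lu(z)=\mathbb E_zu(z_1)-u(z),\qquad Gu(z)=\mathbb E_z\sum_{t<\tau}u(z_t).$$

**Lemma 2.** *For each fixed $s\in(0,1)$,*

$$-C(\varepsilon+\mathbf 1_\partial)\le\mathcal LS\le-c(\varepsilon+\mathbf 1_\partial),\tag{2}$$

$$\mathcal LS^s\le-c\left(S^{s-2}+(\varepsilon+\mathbf 1_\partial)S^{s-1}\right).\tag{3}$$

*The upper bounds also hold with a cap. In particular, $\mathbb E_zW\le CS(z)$ for every $N$.*

*Proof.* The drift of $S$ is $-\varepsilon$ in the interior and $-1/27+O(\varepsilon)$ on the edges. In the corner it is at most $\alpha_1+\alpha_2-3\alpha_h\le-1/3$. This proves (2).

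Concavity gives $\mathcal LS^s\le sS^{s-1}\mathcal LS$, which proves (3) on $\partial$. In the interior every step changes $S$ by at least $1$, so strict concavity supplies the term $-cS^{s-2}$.

A cap jump only lowers $S$. Summing (2) over time bounds $\mathbb E_zW$. ∎

Now write $xe^{i\pi/3}+ye^{-i\pi/3}=\rho e^{i\varphi}$, so that $|\varphi|<\pi/3$ and $S/2\le\rho\le S$. The interior steps become three unit vectors at angles of $120^\circ$. On Bob's edge, $\varphi=\pi/3-O(1/\rho)$ and the mean step is

$$\tfrac1{27}\left(-3e^{i\pi/3}+2e^{-i\pi/3}\right)+O(\varepsilon)=-\tfrac1{27}(4+i\sqrt3)\,e^{i\pi/3}+O(\varepsilon).$$

For $u=\rho^s\psi(\varphi)$ with $\psi$ smooth, put

$$I=s^2\psi+\psi'',\qquad J=-4s\,\psi(\pi/3)-\sqrt3\,\psi'(\pi/3).$$

In the interior, Taylor's theorem gives

$$\mathcal Lu=\tfrac14I\rho^{s-2}-(\alpha_h-\alpha_1)u_x-(\alpha_h-\alpha_2)u_y+O(\rho^{s-3}+\varepsilon\rho^{s-2}).\tag{4}$$

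On Bob's edge it gives

$$\mathcal Lu=\tfrac1{27}J\rho^{s-1}+O(\rho^{s-2}+\varepsilon\rho^{s-1}).\tag{5}$$

If $\psi$ is even, (5) also holds on Alice's edge. The error terms absorb the finitely many corner states.

**Table III. Four test functions.**

| Function | $I$ | $J$ |
|---|---|---|
| $f=\rho^\kappa\cos\kappa\varphi$ | $0$ | $0$ |
| $v=\rho^{\kappa+1}\cos(7\varphi/5)$ | $\ge c$ | $>1$ |
| $g=\rho^{-\nu}\sin\nu\varphi$ | $0$ | $0$ |
| $w=\rho^{-1}(1-\cos\varphi)$ | $1$ | $1/2$ |

The two zeros of $J$ express $\tan(\kappa\pi/3)=4/\sqrt3$ and $\tan(\nu\pi/3)=\sqrt3/4$. Since $1<\kappa<3/2$, we have $f\asymp S^\kappa$. The partial derivatives $f_x,f_y$ equal $\kappa\rho^{\kappa-1}\cos((\kappa-1)\varphi\pm\pi/3)$, and both are positive. By (4) and (5),

$$|\mathcal Lf|\le C\left(S^{\kappa-3}+\mathbf 1_\partial S^{\kappa-2}+\varepsilon S^{\kappa-1}\right).\tag{6}$$

On $\{a>b\}$, the function $g$ satisfies (6) with $-\nu$ in place of $\kappa$.

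### B. Steady-state Analysis

Let $p_z(m)=\mathbb P_z(\sup_tS(z_t)\ge m)$, and write $0$ for the state $(0,0)$. Let $\Sigma_m$ be the shell $\{m\le S<2m\}$. Sums over $m$ always run over $2,4,8,\dots$

**Lemma 3.** *The time $\tau$ is almost surely finite, and*

$$p_z(m)\le C\,(S(z)/m)^\kappa,\qquad p_0(m)\le Cm^{-\kappa}e^{-c\varepsilon m},\tag{7}$$

$$G\mathbf 1_{\Sigma_m}(z)\le Cp_z(m)\,m\,(m\wedge L),\qquad G\mathbf 1_{\partial\cap\Sigma_m}(z)\le Cp_z(m)\,m.\tag{8}$$

*Proof.* For $u=f$, the first-derivative terms in (4) are nonpositive by (1). Also, (2) gives $\mathcal LS^\kappa\le-c\mathbf 1_\partial S^{\kappa-1}+CS^{\kappa-2}$. So for a large constant $K_1$,

$$\mathcal L(f+K_1\varepsilon S^\kappa)\le C\left(S^{\kappa-3}+(\varepsilon+\mathbf 1_\partial)S^{\kappa-2}\right).$$

By (3) and $\kappa<3/2$, the function $f+K_1\varepsilon S^\kappa+K_2\sqrt S$ is a supermartingale for large $K_2$. It is comparable to $S^\kappa$, which gives the first bound in (7).

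Suppose $\varepsilon>0$. By (2) and the bounded increments, $e^{\eta\varepsilon S}$ is a supermartingale for a small constant $\eta$. For $m>L$, stopping first at level $L$ gives $p_0(m)\le CL^{-\kappa}e^{-\eta\varepsilon m}$. The second bound in (7) follows.

Summing (3) with $s=1/2$ gives

$$G\left(S^{-3/2}+(\varepsilon+\mathbf 1_\partial)S^{-1/2}\right)\le C\sqrt S.\tag{9}$$

Applying (9) from the first entrance to $\Sigma_m$ proves (8). Almost surely the walk visits finitely many shells and spends finite time in each, so $\tau<\infty$. ∎

**Lemma 4.** *There are constants $\delta,m_0>0$ with the following property. For $m_0\le m\le\delta L$, there is a stopping time $T$ such that*

$$\mathbb P_0\left(cm^2\le T<\tau,\ \ cm\le S(z_T)\le Cm\right)\ge cm^{-\kappa}.$$

*Proof.* Choose $\delta$ small. By (4), (5) and Table III, $\mathcal Lv\ge cS^{\kappa-1}$ whenever $S$ exceeds a constant and $S\le\delta L$. By (6) and (3), for large constants $K_1$ and $K_2$ the function

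$$F=f+K_1\varepsilon v-K_2\sqrt S$$

is therefore a submartingale on $\{S\le\delta L\}$.

Fix $n_0$ with $F(n_0,0)\ge1$ for all parameters, and take $m_0>S(n_0,0)$. The walk goes directly to $(n_0,0)$ with probability $\alpha_1^{n_0}\ge c$. The function $F$ is $0$ at death and is at most $Cm^\kappa$ when $S$ first reaches $m$. Optional stopping gives $p_0(m)\ge cm^{-\kappa}$.

Let $f_0\asymp m^\kappa$ be the value of $f$ when $S$ first reaches $m$. While $f\in[f_0/2,2f_0]$, we have $S\asymp m$. In this range the increments of $f$ are $O(m^{\kappa-1})$, and its drift is $O(m^{\kappa-2})$ by (6). For small $\eta$ and large $m_0$, the $L^2$ maximal inequality shows that $f$ stays in this range for $\lceil\eta m^2\rceil$ further steps with probability at least $1/2$. Let $T$ be the end of these steps. ∎

**Lemma 5.** *Let $\tau_N$ be the death time with cap $N$, and let $\tau=\tau_\infty$. Unless $L=N=\infty$,*

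$$\mathbb E\tau_N\asymp(L\wedge\sqrt N)^{2-\kappa}.$$

*Proof.* We first estimate $\mathbb E(\tau\wedge N)$. Since $1<\kappa<2$, Lemma 3 gives

$$\mathbb E\tau\le C\sum_mm^{1-\kappa}(m\wedge L)\le CL^{2-\kappa}.$$

For finite $N$ it also gives

$$\mathbb E(\tau\wedge N)\le C\sum_{m\le\sqrt N}m^{2-\kappa}+Np_0(\sqrt N)\le CN^{1-\kappa/2}.$$

Lemma 4 with $m=\delta L\wedge\sqrt N$ gives the matching lower bound. If this $m$ is below $m_0$, the bound $\tau\ge1$ suffices.

It remains to show that $\mathbb E\tau_N\asymp\mathbb E(\tau\wedge N)$ for finite $N$. The capped and uncapped walks agree for $N-1$ steps, so $\tau_N\wedge N=\tau\wedge N$. It is enough to prove that the capped walk has expected remaining lifetime at most $CN$ from every configuration, because then

$$\mathbb E\tau_N\le\mathbb E(\tau\wedge N)+CN\,\mathbb P(\tau\ge N)\le C\,\mathbb E(\tau\wedge N).$$

Run $t=KN$ steps, with $K$ a large constant. An attacker who finds $N$ blocks in this period holds no private block at some time $s\le t$. Take the last such $s$. Her lead at time $t$ is at most the number of her blocks in $(s,t]$ minus the number of Henry's. By (1), the summands of this difference have nonpositive mean. The inequalities of Chebyshev and Kolmogorov now show that, with probability at least $1/2$, the walk is dead or has $S\le m:=C\sqrt N$ at time $t$.

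From such a state, the supermartingale $S$ reaches $4m$ with probability at most $1/4$. By (9), which also holds with a cap, the expected time spent below $4m$ is at most $Cm^2$. So from every configuration the walk dies within $CN$ steps with probability at least $1/4$. Iterating proves the claim. ∎

### C. Transient State Analysis

Let $q(z)$ be the probability that the walk started at $z$ never visits the diagonal before it dies.

**Lemma 6.** *We have $q\le C(S\wedge L)^{-\nu}$ at every live state. After decreasing $\delta$ if necessary, $q\ge cS^{-\nu}$ at every edge state with $S\le\delta L$.*

*Proof.* Assumption (1) is symmetric in the attackers, so we may take $a>b$. Let $\mathcal U=\{a>b,\ S\ge m_1\}$, with $m_1$ a large constant. On $\mathcal U$ we have $\varphi>0$, and Table III gives

$$\mathcal Lw\ge c\,(S^{-3}+\mathbf 1_\partial S^{-2})-C\varepsilon S^{-2}.$$

Together with (6) for $g$, this yields

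$$\mathcal L(g-w)\le C\varepsilon S^{-1-\nu},\qquad\mathcal L(g+w)\ge-C\varepsilon S^{-1-\nu}.$$

Define

$$H_+=g-w+K\varepsilon S^{1-\nu},\qquad H_-=g+w-K\varepsilon S^{1-\nu}.$$

By (3), for large $K$ the function $H_+$ is a supermartingale and $H_-$ is a submartingale until the walk leaves $\mathcal U$.

The walk leaves $\mathcal U$ in one of two ways. It may hit the diagonal, where $g=w=0$. Otherwise it enters the finite set $\mathcal F=\{a>b,\ m_1-5\le S<m_1\}$. Let $r(z)$ be the probability of the second outcome. From every live off-diagonal state with $S<m_1$, a run of Henry's blocks kills the walk without a diagonal visit. Hence $q\ge c$ at those states, and $q\asymp r$ on $\mathcal U$.

For $\varphi\ge0$ we have $g\ge c\varphi\rho^{-\nu}$ and $w\le C\varphi/\rho$. So for large $m_1$, the function $H_+$ is nonnegative up to the exit and is at least $c$ on $\mathcal F$. The function $H_-$ is bounded above and is nonpositive on the diagonal. Optional stopping gives

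$$cH_-(z)\le r(z)\le CH_+(z).$$

This proves the upper bound for $S\le L$. A walk started above $L$ must pass through $\{L-5<S\le L\}$, which proves it for $S>L$. On the edge, $g\ge cS^{-\nu}$, so $H_-\ge cS^{-\nu}$ when $\varepsilon S\le\delta$. ∎

## IV. Main Results

We state the results as four observations and prove each in turn.

**Observation 1.** *Assume (1), let $2\le N\le\infty$, and exclude the case $\varepsilon=0$, $N=\infty$. For all tie-breaking probabilities,*

$$R_H\asymp\left(\varepsilon+N^{-1/2}\right)^{2-\kappa}.$$

*Proof.* With probability $\alpha_h$, the round consists of one block of Henry. Together with Lemmas 1 and 2, this gives $1/3\le\mathbb EV_H\le C$. Lemmas 1 and 5 give $\mathbb E\Lambda\asymp(L\wedge\sqrt N)^{2-\kappa}$. ∎

Without a cap, Henry's share vanishes like $\varepsilon^{0.890\ldots}$. At the triple point it decays with the cap only like $N^{-0.445\ldots}$. The fast convergence that [3] observed near the profitable threshold is therefore not uniform in the Hashrates.

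**Observation 2.** *Let $N=\infty$ and $\alpha_1=\alpha_2=\alpha\in(0,1/3)$, and fix the tie-breaking probabilities. The function $R_H(\alpha)$ is real analytic, but it is not algebraic on any subinterval. If the tie-breaking probabilities are rational, it is not D-finite on any subinterval. Under symmetric tie-breaking, the same holds for $R_A=R_B=(1-R_H)/2$.*

*Proof.* The algebraic number $e^{2\pi i\kappa/3}=(\sqrt3+4i)/(\sqrt3-4i)$ has real part $-13/19$. Twice the real part of a root of unity is an algebraic integer, so $\kappa$ is irrational. By the Gelfond–Schneider theorem it is then transcendental.

At every state, the three possible increments of $S$ have nonpositive sum, and Henry's increment is at most $-5/9$. Since $\alpha_h=\alpha+(1-3\alpha)$, we get $\mathcal LS\le-\frac59(1-3\alpha)$. Thus $\tau$ has an exponential moment for every $\alpha<1/3$.

As in [14], encode a round by the word $\omega$ of its block finders. If $\omega$ contains $k$ blocks of the attackers and $j$ blocks of Henry, it has probability $\alpha^k(1-2\alpha)^j$. Hence

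$$\mathbb EV_H=\sum_\omega\mathbb E[V_H\mid\omega]\,\alpha^k(1-2\alpha)^j,\tag{10}$$

and similarly for $\mathbb E\Lambda$. The conditional means do not depend on $\alpha$. By the exponential moment, these series converge uniformly in a complex neighbourhood of each point of $(0,1/3)$. So $R_H$ is analytic, and a polynomial or differential equation that holds on a subinterval holds on all of $(0,1/3)$.

Here $\varepsilon=2-6\alpha$, so Observation 1 gives

$$R_H\asymp(1/3-\alpha)^{2-\kappa}\qquad\text{as }\alpha\uparrow1/3.\tag{11}$$

Suppose $\sum_lP_l(\alpha)R_H^l=0$ for polynomials $P_l$, not all zero. Since $\kappa$ is irrational, the nonzero terms have distinct orders at $1/3$. One of them dominates the rest, which is a contradiction.

Now let the tie-breaking probabilities have a common denominator $Q$. In a round of more than one block, each block of Henry up to time $\tau$ lowers $\max(a,b)$. Thus $j\le k+1$. It follows that (10) converges near $0$, and that its coefficient of $\alpha^n$ has denominator dividing $Q^{2n+1}$. The series for $\mathbb E\Lambda$ has integer coefficients and constant term $1$. So the Taylor coefficients of $R_H$ are rational, and both they and their common denominators grow at most exponentially.

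If $R_H$ were D-finite, it would therefore be a $G$-function. By the theorem of Chudnovsky, André and Katz, the minimal differential equation of a $G$-function has only regular singularities, all with rational exponents (see [13], [15]). This would force

$$R_H\asymp(1/3-\alpha)^s\,|\log(1/3-\alpha)|^l$$

for a rational $s$ and an integer $l$, contradicting (11). ∎

The obstruction arises at $1/3$, but the conclusion holds on every interval, including those around the profitable threshold.

**Observation 3.** *Assume (1), $N=\infty$, $\alpha_1=\alpha_2$ and symmetric tie-breaking. Suppose Alice leads by $n\ge3$ and Bob by $0$. Then*

$$0\le\mathbb P(\text{Alice wins the round})-\tfrac12\le C(\varepsilon+1/n)^\nu.$$

*If $\varepsilon n\le c$, and in particular at the triple point, the difference has order exactly $n^{-\nu}$.*

*Proof.* If the walk avoids the diagonal, Alice wins. After a diagonal visit she wins with probability $1/2$, by symmetry. The difference is therefore $q(n,0)/2$, and Lemma 6 applies. ∎

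By Lemma 1, a loss orphans every block that Alice mined in the round. A lone attacker with a lead of two is certain to collect her blocks. Near the triple point, even a very long lead is little better than a coin toss.

**Observation 4.** *Assume (1), $\varepsilon>0$, $N=\infty$ and symmetric tie-breaking. If $d=\alpha_1-\alpha_2>0$, then*

$$R_A-R_B\asymp d\,\varepsilon^{1/2-\kappa}.$$

*Consequently, $R_A>1/2$ if $d\ge C\varepsilon^{3/2}$, and $R_A<1/2$ if $d\le c\varepsilon^{3/2}$.*

*Proof.* Put $\lambda=\frac12\ln(\alpha_1/\alpha_2)$. Then $\lambda\asymp d$, and $d\le\varepsilon$ by (1). Since $\mathbb E\Lambda\asymp L^{2-\kappa}$, the first claim is equivalent to

$$\mathbb E[V_A-V_B]\asymp\lambda L^{3/2}.\tag{12}$$

*Step 1: reflection.* In a long round, let $\sigma=1$ if Alice wins and $\sigma=-1$ if Bob wins. The *last excursion* consists of the blocks found after the last diagonal visit before $\tau$. Let $D$ be the number of the winner's blocks in it minus the number of the loser's. In other rounds put $\sigma=D=0$.

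Let $P$ count the pushes in the last excursion. We claim that

$$P\le D\le P+2.\tag{13}$$

If $z_{\tau-1}=(2,2)$, then $P=0$ and $D\in\{0,1\}$. Otherwise, suppose Alice wins. Then $z_{\tau-1}$ is $(2,0)$, $(2,*)$, $(2,1)$ or $(3,2)$. By Section II-C, her surplus in the excursion up to time $\tau-1$ is $P+1$ or $P+2$. The last block is Henry's, or Bob's at $(2,*)$. This proves (13).

Exchange Alice and Bob in the last excursion, including the choice in a final tie. This involution preserves $\Lambda$ and $D$ and reverses $\sigma$. In each pair, the round won by Alice is $e^{2\lambda D}$ times as likely as its partner. Hence

$$\mathbb E[\sigma\Lambda]=\mathbb E[\Lambda\tanh\lambda D].$$

Next put $U=V_A-V_B-\sigma\Lambda$. In a long round, Lemma 1 gives $|U|=V_H\le W+1$. In any other round $|U|\le2\le W+1$. Let $M$ be the number of Alice's blocks minus the number of Bob's in the whole round. Counting pushes as above gives $|M|\le W+4$.

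Exchanging the attackers throughout the round, in all tie choices as well, reverses both $U$ and $M$. So $\mathbb EU=\mathbb E[U\tanh\lambda M]$, and $|\mathbb EU|\le C\lambda\,\mathbb EW^2$. By Lemmas 2 and 3,

$$\mathbb EW^2\le C\,G(\mathbf 1_\partial S)(0)\le C\sum_mm^{2-\kappa}e^{-c\varepsilon m}\le CL^{2-\kappa}.$$

Therefore

$$\mathbb E[V_A-V_B]=\mathbb E[\Lambda\tanh\lambda D]+O(\lambda L^{2-\kappa}).\tag{14}$$

Since $2-\kappa<3/2$ and $\varepsilon_0$ is small, it remains to show that the main term has order $\lambda L^{3/2}$.

*Step 2: upper bound.* Let $W'$ count the times $t<\tau$ such that $z_t\in\partial$ and the diagonal is avoided from $t$ onward. Then $P\le W'$. By (13), the main term is at most $2\lambda\,\mathbb E[\tau(W'+2)]$.

Expand $\tau W'$ as a sum over pairs of times, and apply the Markov property at the later time of each pair. This gives

$$\mathbb E[\tau W']\le G\big(G(\mathbf 1_\partial q)\big)(0)+G\big(\mathbf 1_\partial\,Gq\big)(0).$$

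Recall that $\kappa>1$ and $\kappa+\nu=3/2$. Lemmas 3 and 6 yield

$$G(\mathbf 1_\partial q)\le C\sum_m\big(1\wedge(S/m)^\kappa\big)\,m\,(m\wedge L)^{-\nu}\le CS(S\wedge L)^{-\nu},$$

$$Gq\le C\sum_m(S/m)^\kappa\,m\,(m\wedge L)^{1-\nu}\le CS^\kappa L^{1/2}.$$

A second application of Lemma 3 gives

$$\mathbb E[\tau W']\le C\sum_me^{-c\varepsilon m}\left(m^{3/2}+mL^{1/2}\right)\le CL^{3/2}.$$

As $\mathbb E\tau\le CL^{2-\kappa}$, the upper bound follows.

*Step 3: lower bound.* Take $m=\eta L$, where $\eta$ is a small constant chosen below. The constants in this step do not depend on $\eta$. We choose $\varepsilon_0$ afterwards, so that $m$ is large. Condition on the history up to time $T$, on the event of Lemma 4, and put $n=S(z_T)\asymp m$.

Let $T'$ be the next time that $S$ leaves $(n/4,Kn)$. By (7) and $\kappa>1$, a large constant $K$ ensures

$$\mathbb ES(z_{T'})\le n/4+CK^{-\kappa}(Kn+1)\le n/2.$$

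By (9), $\mathbb E(T'-T)\le Cn^2$. The lower bound in (2) then gives

$$n/2\le C\varepsilon n^2+C\,\mathbb E\,\#\{t\in[T,T'):z_t\in\partial\}.$$

For small $\eta$, the expected number of these edge visits is thus at least $cn$. From any of these edge states, two consecutive blocks of Henry include a push. Each push is attributed in this way to at most two visits. So after time $T$, the expected number of pushes made from states with $n/8\le S\le Kn$ is at least $cn$.

Let $Y$ count those pushes after which the diagonal is never visited. Then $Y\le P\le D$. A push leaves the walk on an edge, so for small $\eta$ Lemma 6 gives

$$\mathbb EY\ge cn^{1-\nu}.$$

By (8), the expected number of ordered pairs of edge visits in this range is at most $Cn^2$. Applying Lemma 6 at the later visit gives

$$\mathbb EY^2\le Cn^{2-\nu}.$$

We have $\tanh u\ge u-u^2$ for $u\ge0$, and $\lambda n\le C\eta$. So for small $\eta$,

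$$\mathbb E\tanh\lambda D\ge\lambda n^{1-\nu}(c-C\lambda n)\ge c\lambda n^{1-\nu}.$$

The event of Lemma 4 has probability at least $cm^{-\kappa}$, and on it $\Lambda\ge\tau/3\ge cm^2$. Removing the conditioning,

$$\mathbb E[\Lambda\tanh\lambda D]\ge c\lambda m^{3-\kappa-\nu}=c\lambda(\eta L)^{3/2}.$$

This proves (12). The last assertion follows from Observation 1 and the identity $2R_A-1=(R_A-R_B)-R_H$. ∎

Note that $\alpha_1=1/3-\varepsilon/6+d/2$. Taking $d=C\varepsilon^{3/2}$ with $\varepsilon$ small gives Alice most of the valid blocks with less than a third of the Hashrate, even when $\gamma_1=\gamma_2=0$. No strategy achieves this against honest miners alone, since her share is then at most $\alpha_1/(1-\alpha_1)$ [16].

## V. Conclusion

We have studied the two-attacker model of [3] with arbitrary caps and with no cap. Near the triple point, with the honest pool largest, the release rules produce the transcendental exponent $\kappa$. It governs the honest share and the effect of the cap. Under symmetric tie-breaking it also governs the uncapped division of revenue between the attackers. Its irrationality rules out an algebraic revenue formula for two equal uncapped attackers.

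These results concern the fixed strategies of Section II, and the estimates hold up to constant factors. We have not determined the leading constants or treated the partial release of private chains.
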